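# The critical bandwidth and the exact error of weighted $\ell_1$-penalized corrected quantile regression

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62J07, 62F12, 60G15

*Keywords:* Laplace measurement error; Non-convex loss; Local minima; Sandwich formula

**Abstract.** The corrected quantile loss for Laplace measurement errors looks convex at large bandwidths and has many local minima at small ones. We locate this change, and find the error of the global minimizer on both sides of it, in a sparse high dimensional model with Gaussian design. With $n$ observations and $s\to\infty$ active covariates, the critical bandwidth is $h_c=(m_2s/n)^{1/5}$, where $m_2$ is explicit and free of the ambient dimension. For every bandwidth $h$ of this order, the limiting error is given by a one dimensional convex variational problem. It equals the classical sandwich value when $h\ge h_c$ and is strictly smaller when $h<h_c$. The near minimizers form one cluster in the first case, and exponentially many of them are well separated in the second. For small measurement error variance, every $h<h_c$ of this order yields exponentially many local minima. For larger variance a second type of transition can occur, with no gap in the small distances between near minimizers.

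## 1. Introduction

Quantile regression is biased when the covariates are recorded with error. One remedy is to smooth the check function and then correct it, so that the measurement error disappears in expectation. Wang, Stefanski and Zhu [20] (WSZ) did this for normal and Laplace errors; see [14,21] for related proposals. Kaul and Koul [11] (KK) added a weighted $\ell_1$ penalty. They bounded the error of the resulting $W\ell_1$-$CQ$ estimator when the dimension $p$ far exceeds $n$.

The correction destroys convexity. Fig. 1 of KK shows an objective function with a single valley at bandwidth $h=1.5$ and several local minima at $h=0.01$. At which bandwidth does the valley break up, and what happens to the estimator when it does?

Existing theory for non-convex regression mostly describes the benign side of such a change. Loh and Wainwright [15] and Mei, Bai and Montanari [16] give sufficient conditions under which non-convexity is harmless. Exact error formulas are known for convex losses, see, e.g., [7]. For a fixed non-convex loss and dimension proportional to $n$, Vilucchio et al. [19] obtain such formulas under a stability condition. Montanari and Saeed [17] use the Kac–Rice formula to give conditions for the landscape to be trivial. We know of no earlier proof of the limiting error of a regression M-estimator on both sides of such a transition.

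We show that for $h\asymp(s/n)^{1/5}$ the rescaled objective has the same extreme values as a parabola plus a stationary Gaussian field. That Gaussian model is well known in the theory of glasses. Its threshold and its two types of transition were derived by Fyodorov [8] and Fyodorov and Sommers [9], and rigorous free energy formulas appear in [2,12]. We use the spherical ground state formula of Chen and Sen [5] and Jagannath and Tobasco [10]. The geometry of near ground states has been studied by Chatterjee [4], Auffinger and Chen [1] and Sellke [18]. Our Lemma A.2 is a Euclidean relative of the interpolation bounds in [1,18].

The contributions of this paper are the reduction of the corrected loss to this model, the exact error of $W\ell_1$-$CQ$, and a description of its near minimizers and local minima. The counts we give hold with probability tending to one, not just in expectation.

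Section 2 states the model and Section 3 the Gaussian approximation. Section 4 contains the main results, and Section 5 evaluates the constants in an example. The proofs are in the Appendix.

## 2. Model and estimator

We observe $(y_i,w_i)$, $1\le i\le n$, where
$$y_i=x_i^T\beta^0+\varepsilon_i,\qquad w_i=x_i+u_i .$$
The vector $\beta^0\in\mathbb R^p$ has support $S$ of size $s$, and $u_i$ has the multivariate Laplace law $L_p(0,\sigma^2I)$.

Let $\varphi,\Phi$ be the standard normal density and distribution function, and put
$$\rho_\tau(e)=e\{\tau-I(e\le0)\},\qquad \rho_h(e)=e\{\tau-1+\Phi(e/h)\},\qquad k(z)=(2-z^2)\varphi(z).$$
Then $\rho_h''(e)=k(e/h)/h$. With $\tilde\varepsilon_i(\beta)=y_i-w_i^T\beta$, the objective of KK is
$$l_n^\star(\beta)=\frac1n\sum_{i=1}^n\Big\{\rho_h(\tilde\varepsilon_i(\beta))-\frac{\sigma^2\|\beta\|^2}{2h}\,k\Big(\frac{\tilde\varepsilon_i(\beta)}h\Big)\Big\}+\lambda_n\sum_{j=1}^pd_j|\beta_j| .$$
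The estimator $\hat\beta$ is any global minimizer of $l_n^\star$ over $\Theta=\{\|\beta\|_1\le b_0\sqrt s\}$.

**Notation and convention:** $\|\cdot\|$ is the Euclidean norm. We regard $\mathbb R^S$ as a subspace of $\mathbb R^p$, and write $\beta_S$ and $\beta_{S^c}$ for the two components of $\beta$. Limits are as $n\to\infty$, and w.h.p. means with probability tending to one. The positive constants $c,C$ do not depend on $n$. The variables $W\sim\mathrm{Exp}(1)$ and $Z\sim N(0,1)$ are independent.

(A1) *Model errors*: The $\varepsilon_i$ are i.i.d. with a Lipschitz density $f$, $f(0)>0$ and $P(\varepsilon_i\le0)=\tau$.

(A2) *Design and measurement errors*: $x_i\sim N(0,I_p)$ and $u_i=\sigma\sqrt{W_i}\,z_i$, where $W_i\sim\mathrm{Exp}(1)$ and $z_i\sim N(0,I_p)$. All the $x_i,W_i,z_i,\varepsilon_i$ are independent. The numbers $\sigma>0$ and $\|\beta^0\|\in(0,b_0)$ are fixed, and $\sigma_0:=\sigma\|\beta^0\|$.

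These conditions are narrower than those in the theorems of KK, but (A2) is the design of their simulations. No moment of $\varepsilon_i$ is needed.

(A3) *Bandwidth*: $s\to\infty$, $\log p\le n$, and $h=\{s/(\alpha n)\}^{1/5}$ for a fixed $\alpha>0$.

(A4) *Penalty*: $\lambda_n$ and the $d_j$ are nonnegative and nonrandom, and
$$\Big(h+\lambda_n\max_{j\in S}d_j\Big)\log^2n=o\Big(\min_{j\in S}|\beta^0_j|\Big),\qquad \frac{s^{3/2}\log^{3/2}(np)}{h^2\sqrt n}=o\Big(\lambda_n\min_{j\in S^c}d_j\Big).$$

The second condition is the lower bound on the penalty in (4.4)(i) of KK, up to a logarithmic factor. Suppose the nonzero coefficients are of order $s^{-1/2}$. Then (A4) allows $d_j\equiv1$ with, for example, $s\asymp n^{1/20}$, $\log p\le n^{1/200}$ and $\lambda_n=n^{-0.03}$. Weights that are small on $S$ and large on $S^c$ allow $s\asymp n^a$ for every $a<2/7$.

Define $\mu\in\mathbb R^S$ by $\mu_j=\lambda_nd_j\,\mathrm{sign}(\beta_j^0)$. Since $\sqrt s\min_S|\beta_j^0|\le\|\beta^0\|$, conditions (A3) and (A4) give
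$$(\sqrt s\,h+\|\mu\|)\log^2n\to0,\qquad cn^{-1/5}\le h\le Cn^{-1/7}.\tag{2.1}$$

The natural unit for differences of $l_n^\star$ turns out to be $f(0)h^2$. We therefore define the set of *near minimizers* by
$$\mathcal N(\gamma)=\{\beta\in\Theta:\ l_n^\star(\beta)\le l_n^\star(\hat\beta)+\gamma f(0)h^2\},\qquad\gamma>0 .$$

## 3. Relationship between $l_n^\star$ and a Gaussian field

Write $\delta=\beta-\beta^0$ and $Q(\beta)=E\{\rho_\tau(\varepsilon_1-x_1^T\delta)-\rho_\tau(\varepsilon_1)\}$. The function $Q$ is convex and is a nondecreasing function of $\|\delta\|$. In operator norm,
$$\nabla^2Q(\beta)=E\{f(x_1^T\delta)x_1x_1^T\}=f(0)I+O(\|\delta\|).\tag{3.1}$$
By rotational symmetry, $\nabla Q(\bar\beta)=-\mu$ at a point
$$\bar\beta=\beta^0-\{1+o(1)\}\mu/f(0),\tag{3.2}$$
where the $o(1)$ is a scalar. By (A4), $\bar\beta$ has the signs of $\beta^0$. Hence it minimizes $V(\beta):=Q(\beta)+\lambda_n\sum d_j|\beta_j|$.

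We study $l_n^\star$ at the points $\bar\beta+ht$, where $t\in\mathbb B:=\{t\in\mathbb R^S:\|t\|\le\log n\}$. They lie in $\Theta$ for large $n$. Put
$$T(\beta)=\frac1{nh}\sum_{i=1}^n\big\{k(\tilde\varepsilon_i(\beta)/h)-Ek(\tilde\varepsilon_i(\beta)/h)\big\},\qquad X_n(t)=\frac{\sigma_0^2\,T(\bar\beta+ht)}{2f(0)h^2},$$
$$\Gamma(t)=\frac{\sigma_0^4}{4f(0)^2}\,E\big\{f(u_1^T\beta^0)\,(k*k)(w_1^Tt)\big\}.$$
The Fourier transform of $k*k$ is $(1+\omega^2)^2e^{-\omega^2}$, so $\Gamma$ is positive definite. Let $Y$ be the centered Gaussian field on $\mathbb R^S$ with covariance $\alpha\Gamma(t-t')/s$, and set
$$F_n(t)=X_n(t)-\|t\|^2/2,\qquad F(t)=Y(t)-\|t\|^2/2 .$$

**Theorem 3.1.** *Assume* (A1)–(A4).

(a) *For some random variable $c_n$,*
$$\sup_{t\in\mathbb B}\Big|\frac{c_n-l_n^\star(\bar\beta+ht)}{f(0)h^2}-F_n(t)\Big|\to_p0 .$$

(b) *For each $\gamma>0$ there are numbers $\eta_n\to0$ such that w.h.p. every $\beta\in\mathcal N(\gamma)$ satisfies*
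$$\|\beta_{S^c}\|\le\eta_nh,\qquad \beta_S\in\bar\beta+h\mathbb B,\qquad l_n^\star(\beta_S)\le l_n^\star(\beta)+\eta_nh^2 .$$

(c) *Let $j\in\{1,2\}$, and let $H$ be bounded with three bounded continuous derivatives. Then*
$$EH\Big(\sup_{\mathbb B^j}\Big\{\sum_{a\le j}F_n(t_a)+\Psi\Big\}\Big)-EH\Big(\sup_{\mathbb B^j}\Big\{\sum_{a\le j}F(t_a)+\Psi\Big\}\Big)\to0,$$
*uniformly over nonrandom $\Psi:\mathbb B^j\to[-\infty,\infty)$ with finite supremum.*

Suppose $t\perp\beta^0$. Given $W_1$, the variable $w_1^Tt$ is $N(0,(1+\sigma^2W_1)\|t\|^2)$ and is independent of $u_1^T\beta^0$. Fourier inversion gives $\Gamma(t)=B(\|t\|^2/2)$, where
$$B(q)=\frac{\sigma_0^4}{8\pi f(0)^2}\,E\Big\{f(\sigma_0\sqrt WZ)\int_{\mathbb R}(1+\omega^2)^2e^{-\omega^2-q\omega^2(1+\sigma^2W)}d\omega\Big\}.\tag{3.3}$$
Let $m_j=(-1)^jB^{(j)}(0)$ and $e_j=E\{f(\sigma_0\sqrt WZ)(1+\sigma^2W)^j\}$. Evaluating the Gaussian integrals yields
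$$m_1=\frac{31\,\sigma_0^4\,e_1}{64\sqrt\pi f(0)^2},\qquad m_2=\frac{177\,\sigma_0^4\,e_2}{128\sqrt\pi f(0)^2},\qquad \frac{m_2m_4}{m_3^2}=\frac{57407}{45125}\,\frac{e_2e_4}{e_3^2}.\tag{3.4}$$

## 4. Main results and consequences

Call $A$ *admissible* if $A(q)=\int e^{-qz}\nu(dz)$ for a nonzero finite measure $\nu$ on $(0,\infty)$ with all moments finite. The function $B$ is admissible. Let $\mathcal C$ be the set of concave functions $\chi:(0,\infty)\to(0,1]$. They are nondecreasing, and we put $\chi(0)=\chi(0+)$. Define
$$\mathcal P_A(\chi)=\int_0^\infty\Big(A''\chi+\frac1\chi-1\Big)dq,\qquad \mathcal E(A)=\frac12\inf_{\mathcal C}\mathcal P_A .$$

**Lemma 4.1.** *The infimum is attained at a unique $\chi$, and $\chi(0)>0$. Moreover,*
$$\int_0^\infty A''\chi'\ge\frac1{\chi(0)}-1,\tag{4.1}$$
$$\int_0^x(x-q)(\chi^{-2}-A'')\,dq\ge0\ \ \text{for all }x>0,\qquad\int_0^\infty(A''-\chi^{-2})(1-\chi)\ge0 .\tag{4.2}$$
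*Finally, $\chi\equiv1$ if and only if $A''(0)\le1$.*

**Proof.** Existence follows from Helly's theorem and Fatou's lemma, and uniqueness from strict convexity. Comparing $\chi$ with $\chi(\cdot+\theta)$ gives
$$\int_0^\theta\Big(\frac1\chi-1\Big)\le\int_0^\infty\chi'(x)\int_{(x-\theta)_+}^xA''(q)\,dq\,dx\le\theta A''(0).$$
Divide by $\theta$ and let $\theta\downarrow0$ to get $\chi(0)>0$ and (4.1). The competitors $\chi-\theta(x-\cdot)_+$ and $\chi+\theta(1-\chi)$ give (4.2). If $A''(0)\le1$, then $\chi\equiv1$ minimizes the integrand pointwise. If $A''(0)>1$, then $\chi\equiv1$ violates (4.2) for small $x$. □

Let $\chi_\alpha$ be the minimizer for $A=\alpha B$, and define
$$R(\alpha)=\int_0^\infty\Big(\alpha B''\chi_\alpha-\frac1{\chi_\alpha}+1\Big)dq,\qquad\alpha_c=\frac1{m_2},\qquad h_c=\Big(\frac{m_2s}n\Big)^{1/5}.$$
Thus $\alpha\le\alpha_c$ means $h\ge h_c$. We can now state the error of the estimator.

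**Theorem 4.1.** *Assume* (A1)–(A4). *Then $R(\alpha)>0$, $\|\hat\beta-\bar\beta\|^2/h^2\to_pR(\alpha)$, and*
$$\|\hat\beta-\beta^0\|^2=\{1+o_p(1)\}\Big\{\frac{\lambda_n^2\sum_{j\in S}d_j^2}{f(0)^2}+R(\alpha)h^2\Big\}.\tag{4.3}$$
*If $h\ge h_c$, then $R(\alpha)=\alpha m_1$. If $h<h_c$, then $R(\alpha)<\alpha m_1$. As $\alpha\to\infty$, $R(\alpha)=O(\sqrt{\alpha\log\alpha})$.*

The first term of (4.3) is the shrinkage bias. To interpret the second, note that the leading part of the corrected score is $\sigma_0^2k'(\tilde\varepsilon_i/h)w_i/(2h^2)$, and that the population Hessian is close to $f(0)I$. The sandwich covariance on $S$ therefore has trace asymptotic to $m_1s/(nh^3)=\alpha m_1h^2$. So the sandwich formula gives the right squared error down to $h_c$ and no further. Below $h_c$ it overstates the error, by a factor that is unbounded as $\alpha\to\infty$.

**Near minimizers.** The same bandwidth marks the break-up of the valley.

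**Theorem 4.2.** *Assume* (A1)–(A4).

(i) *Let $h\ge h_c$. For every $\eta>0$ there is a $\gamma>0$ such that w.h.p. $\mathcal N(\gamma)$ has diameter at most $\eta h$.*

(ii) *Let $h<h_c$. There is an $\eta>0$ such that, for every $\gamma>0$ and some $c_\gamma>0$, w.h.p. $\mathcal N(\gamma)$ contains at least $e^{c_\gamma s}$ points at mutual distances at least $\eta h$.*

Part (i) concerns the bottom of the landscape. We do not exclude local minima lying higher by an amount of order $h^2$.

**Local minima.** Separated near minimizers yield distinct local minima once there are barriers between them.

**Theorem 4.3.** *Assume* (A1)–(A4), *$h<h_c$, and*
$$\alpha m_2\,\chi_\alpha(0)^2\ne1.\tag{4.4}$$
*For every small $r>0$ there is a $\gamma>0$ such that w.h.p. no two points of $\mathcal N(\gamma)$ are at a distance in $[rh,2rh]$. For every $\gamma>0$ there is a $c_\gamma>0$ such that w.h.p. $\mathcal N(\gamma)$ contains at least $e^{c_\gamma s}$ local minimizers of $l_n^\star$ on $\Theta$. Condition* (4.4) *holds in each of the following cases:*

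(a) *for all $\alpha>\alpha_c$, if $\sigma$ is below a positive constant depending on $f$ and $\|\beta^0\|$;*

(b) *for all large $\alpha$, whatever the value of $\sigma$;*

(c) *for all $\alpha>\alpha_c$ close to $\alpha_c$, if $2m_2m_4<3m_3^2$.*

When the inequality in (c) is reversed, the gap in distances disappears.

**Theorem 4.4.** *Assume* (A1)–(A4) *and $2m_2m_4>3m_3^2$. Let $\alpha>\alpha_c$ be close enough to $\alpha_c$, and let $q_1$ solve $\alpha B''(q_1)=1$. Then $R(\alpha)=q_1-\alpha B'(q_1)$. For every $\gamma>0$ and every nonempty open interval $J\subset(0,q_1)$, w.h.p. there are $\beta,\beta'\in\mathcal N(\gamma)$ with $\|\beta-\beta'\|^2/(2h^2)\in J$.*

By (3.4), the type of transition is decided by whether $e_2e_4/e_3^2$ is below or above $135375/114814\approx1.179$. Both cases occur. The ratio tends to $1$ as $\sigma\to0$. For $\sigma=1$ and $\|\beta^0\|\to0$, it tends to $5\cdot65/16^2\approx1.27$. The ratio exceeds $1$ only because all coordinates of a multivariate Laplace vector share the random scale $W$.

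## 5. A numerical example

The first block of Table 1 of KK has $\sigma^2=0.2$, $\varepsilon_i\sim N(0,0.2)$, $\|\beta^0\|=1$ and $s=8$. In this case $e_j=f(0)E\{(1+0.2W)^j(1+W)^{-1/2}\}$. This gives $m_2\approx0.0367$ and $e_2e_4/e_3^2\approx1.03$, so case (c) of Theorem 4.3 applies. For $n=120$ we get $h_c\approx0.30$, which lies between the two bandwidths in Fig. 1 of KK. This only evaluates the limiting formula; we have not studied its accuracy at such a small $s$.

## Appendix

We first derive Theorems 4.1–4.4 from Theorem 3.1, and then prove Theorem 3.1. Three known facts are used.

**(SF)** *Sudakov–Fernique inequality* [3]. If two Gaussian processes have the same mean function, and the increments of the first have smaller variances, then the first has the smaller expected supremum.

**(GC)** *Gaussian concentration* [13]. The supremum of a Gaussian process with variances at most $v$ is sub-Gaussian about its mean, with variance factor $v$.

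**(GS)** *Ground state formula* [5,10]. Let $\xi$ be a polynomial of degree at least two with nonnegative coefficients. Consider the centered Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $\xi(t^Tt')/N$. As $N\to\infty$, its expected maximum tends to
$$\frac12\inf_\zeta\Big\{\xi'(0)\zeta(0)+\int_0^1\Big(\xi''\zeta+\frac1\zeta\Big)\Big\},$$
where $\zeta$ ranges over positive, continuous, nonincreasing concave functions on $[0,1]$.

In [5,10] the linear term of $\xi$ is written as an external field of strength $\xi'(0)^{1/2}$, which is equivalent by rotation invariance. A constant term has no effect.

The formula extends to power series with $\xi'(1)<\infty$. Indeed, discard a tail whose derivative at $1$ is $\theta^2$. By (SF), the expected maximum changes by at most $\theta$. The displayed quantity also changes by at most $\theta$, as is seen on replacing $\zeta$ by $\min(\zeta,1/\theta)$.

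Fix a two dimensional subspace $L\subset\mathbb R^S$ containing $\beta^0$ and $\mu$, and let $L^\perp$ be its orthogonal complement in $\mathbb R^S$. For admissible $A$, let $Y_A$ be the centered Gaussian field on $L^\perp$ with covariance $A(\|t-t'\|^2/2)/s$. On each translate of $L^\perp$, the field $Y$ is a copy of $Y_{\alpha B}$.

All these fields have variance at most $C/s$ and increment variances at most $C\|t-t'\|^2/s$. Dudley's entropy bound [13] gives, for $0<\eta\le r$,
$$E\sup\{|Y(t)-Y(t')|:\|t\|,\|t'\|\le r,\ \|t-t'\|\le\eta\}\le C\eta\sqrt{\log(3r/\eta)}.\tag{A.1}$$
Applying this and (GC) on balls of integer radius shows that w.h.p.
$$|Y(t)|\le C(1+\|t\|)\quad\text{for all }t.\tag{A.2}$$
Both bounds also hold for $Y_A$.

**Lemma A.1.** *Let $A$ be admissible, with minimizer $\chi$. There is a continuous function $G$ such that $\max_{\|t\|^2=r}Y_A(t)\to_pG(r)/2$ for each $r\ge0$. The function $\{G(r)-r\}/2$ has maximum $\mathcal E(A)$, attained only at*
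$$r_A=\int_0^\infty(A''\chi-1/\chi+1)\in(0,-A'(0)].$$

**Proof.** For $r>0$, apply (GS) and (GC) with $\xi(x)=A(r(1-x))$, whose Taylor coefficients are nonnegative. Substitute $q=r(1-x)$ and $\zeta(x)=\tilde\chi(q)/r$. Since $\xi'(0)\zeta(0)=\tilde\chi(r)\int_r^\infty A''$, we obtain
$$G(r)=\inf_{\tilde\chi}\Big\{\int_0^\infty A''\tilde\chi+\int_0^r\frac1{\tilde\chi}\Big\}.$$
Here $\tilde\chi$ ranges over bounded, continuous, positive concave functions on $[0,\infty)$; it is optimal to keep $\tilde\chi$ constant beyond $r$. The expression in braces is convex in $\tilde\chi$ and concave in $r$. Hence $G$ is concave. Constant $\tilde\chi$ give $0\le G(r)\le2\{-A'(0)r\}^{1/2}$. So $G$ is continuous, and $G(r)-r$ attains its maximum.

By Ky Fan's minimax theorem, and on replacing $\tilde\chi$ by $\min(\tilde\chi,1)$,
$$\max_{r\le M}\{G(r)-r\}=\inf_{\tilde\chi}\Big\{\int_0^\infty A''\tilde\chi+\int_0^M\Big(\frac1{\tilde\chi}-1\Big)_+\Big\}\ge\inf_{\tilde\chi\in\mathcal C}\Big\{\int_0^\infty A''\tilde\chi+\int_0^M\Big(\frac1{\tilde\chi}-1\Big)\Big\}.$$
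As $M\to\infty$, the right side increases to $2\mathcal E(A)$, by Helly's theorem and Fatou's lemma.

Conversely, let $I_1=\int A''\chi$ and $I_2=\int(1/\chi-1)$, so that $I_1+I_2=2\mathcal E(A)$. Taking for $\tilde\chi$ the best multiple of $\chi$ gives
$$G(r)-r\le2\sqrt{I_1(I_2+r)}-r=2\mathcal E(A)-\big(\sqrt{I_1}-\sqrt{I_2+r}\big)^2 .$$
So the maximum is $2\mathcal E(A)$, and any maximizer equals $I_1-I_2\le-A'(0)$. It is positive because $G(0)=0<\mathcal E(A)$. □

By (A.1) and (GC), the convergence in Lemma A.1 is uniform over bounded sets of $r$. Hence the maximum of $Y_A(t)-\|t\|^2/2$ over any fixed centered ball of squared radius at least $r_A$ tends to $\mathcal E(A)$, in probability and in mean.

From here on, $A=\alpha B$, $\chi=\chi_\alpha$ and $\mathcal E=\mathcal E(A)$.

**Proof of Theorem 4.1.** Write $t=t_L+t_\perp$, with $t_L\in L$ and $t_\perp\in L^\perp$. By Lemma A.1, the maximum of $F$ over $\{t_L=a,\ \|t_\perp\|^2=r\}$ tends in probability to $\{G(r)-r-\|a\|^2\}/2$. By (A.1), (GC) and a finite net, this holds uniformly over bounded sets of $(a,r)$. Large $\|t\|$ are excluded by (A.2). Hence $\max_{\mathbb B}F\to_p\mathcal E$, and for each $\eta>0$ there is a $\gamma>0$ such that w.h.p.
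$$F(t)\le\mathcal E-\gamma\quad\text{whenever}\quad\|t_L\|+\big|\|t_\perp\|^2-R(\alpha)\big|\ge\eta .\tag{A.3}$$

Theorem 3.1(c), with $\Psi$ taking the values $0$ and $-\infty$, transfers both statements to $F_n$ on $\mathbb B$, with a smaller $\gamma$. By parts (a) and (b), $\hat t=(\hat\beta_S-\bar\beta)/h$ lies in $\mathbb B$ w.h.p. and $F_n(\hat t)\to_p\mathcal E$. Thus $\hat t_L\to_p0$ and $\|\hat t\|^2\to_pR(\alpha)$, while $\|\hat\beta_{S^c}\|=o_p(h)$. Since $\bar\beta-\beta^0\in L$, (4.3) follows from (3.2).

We have $\int A''=\alpha m_1$ and $\chi\le1$. So $R(\alpha)\le\alpha m_1$, with equality exactly when $\chi\equiv1$. By Lemma 4.1 this means $\alpha\le\alpha_c$.

Finally, use the test function $\min\{1,a(1+q)\}$ with $a=(\log\alpha/\alpha)^{1/2}$. For large $\alpha$ it gives
$$R(\alpha)\le2\mathcal E\le a\alpha(m_0+m_1)+a^{-1}\log(1/a)\le C\sqrt{\alpha\log\alpha}.\tag{A.4}$$
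This completes the proof. □

For $q>0$ put $c_q=\int_0^qA''$ and
$$\Omega(q)=\frac q2-\sqrt{qc_q}+\frac12\int_0^\infty\{A''(x)-A''(x+q)\}\chi(x)\,dx .$$

**Lemma A.2.** *Suppose $\Omega>0$ on a compact interval $J\subset(0,\infty)$. Then there is a $\gamma>0$ such that w.h.p. no $\beta,\beta'\in\mathcal N(\gamma)$ satisfy $\|\beta-\beta'\|^2/(2h^2)\in J$.*

**Proof.** Fix $q>0$. A pair in $L^\perp$ with $\|t-t'\|^2/2=q$ can be written as $a\pm v$, with $\|v\|^2=q/2$. Then
$$F(t)+F(t')=\Xi(a,v)-\|a\|^2-q/2,\qquad\Xi(a,v):=Y(a+v)+Y(a-v).$$
For two such pairs put $D=\|a_1-a_2\|^2/2$ and $e=\|v_1-v_2\|^2/2$, so that $\|v_1+v_2\|^2/2=q-e$. Let $A_q=\{A+A(\cdot+q)\}/2$, which is admissible. Since $A$ is convex and $A''$ is decreasing,
$$\begin{aligned}s\,\mathrm{Cov}\{\Xi(a_1,v_1),\Xi(a_2,v_2)\}&\ge2A(D+e)+2A(D+q-e)\\&\ge4A_q(D)-2e\{A'(D+q)-A'(D)\}\ \ge\ 4A_q(D)-2ec_q .\end{aligned}$$
Also $s\,\mathrm{Var}\,\Xi=4A_q(0)$. Hence the increments of $\Xi$ are dominated by those of $2Y_{A_q}(a)+(2c_q/s)^{1/2}\mathbf g^Tv$, where $\mathbf g$ is an independent standard normal vector in $L^\perp$. By (SF), (GC) and Lemma A.1, over such pairs in any fixed ball,
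$$\max\{F(t)+F(t')\}\le\mathcal P_{A_q}(\chi)+\sqrt{qc_q}-q/2+o_p(1)=2\mathcal E-\Omega(q)+o_p(1).\tag{A.5}$$

Enlarge $J$ slightly on both sides to a compact interval $J'$ on which $\Omega\ge\omega_0>0$, and fix $\eta>0$. Suppose $t,t'\in\mathbb B$ satisfy $\|t-t'\|^2/2\in J'$ and $F(t)+F(t')\ge2\mathcal E-4\gamma$. If $\gamma$ is small, (A.3) shows that w.h.p. any such $t,t'$ are bounded and within $\eta$ of $L^\perp$. Moving each by at most $C\eta$ gives a pair in $L^\perp$ whose value of $q$ lies in a fixed finite subset of $J'$. By (A.1) and (GC), the move changes $F(t)+F(t')$ by less than $\omega_0/2$ when $\eta$ is small. This contradicts (A.5) if $4\gamma<\omega_0/2$.

So w.h.p. no such pair exists. By Theorem 3.1(c) with $j=2$, the same holds for $F_n$ with $3\gamma$ in place of $4\gamma$. Parts (a) and (b) then give the claim. □

To show that $\mathcal N(\gamma)$ is large, we perturb $F_n$ and measure how its maximum responds. Let $r_0=\sqrt{\alpha m_1}+1$, let $\mathbb K$ be the centered ball of radius $r_0$ in $L^\perp$, and put
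$$N=\{t\in\mathbb K:F_n(t)\ge\mathcal E-\gamma/2\}.$$
By Lemma A.1 and Theorem 3.1, $\max_{\mathbb K}F_n\to_p\mathcal E$, and w.h.p. $N\ne\emptyset$ and $\bar\beta+hN\subset\mathcal N(\gamma)$. For a Gaussian field $Y'$ independent of the data, define
$$M_\theta(Y')=E\Big\{\max_N(F_n+\theta Y')\,\Big|\,\text{data}\Big\}.$$
Let $Y_{\rm lin}(t)=\mathbf g^Tt/\sqrt s$.

**Lemma A.3.** *Fix $\gamma>0$, $a>0$, and a function $A_1$ that is admissible or zero. For every small enough fixed $\theta>0$,*
$$M_\theta(Y_{A_1})\to_p\mathcal E(A+\theta^2A_1),\qquad M_\theta(aY_{\rm lin})\to_p\mathcal E+\theta^2a^2/2 .$$

**Proof.** We first show that $\max_{\mathbb K}(F+\theta Y')$ has the stated limits. In the first case this is Lemma A.1 for $A+\theta^2A_1$, whose optimal squared radius is below $r_0^2$ for small $\theta$. In the second case put $z=\theta a\mathbf g/\sqrt s$, so that $\|z\|\to_p\theta a<1$. Then
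$$F(t)+z^Tt=Y(t)-\|t-z\|^2/2+\|z\|^2/2,$$
and the limit follows from stationarity and Lemma A.1.

Conditioning on $Y'$ and applying Theorem 3.1(c), we get the same limits for $\max_{\mathbb K}(F_n+\theta Y')$. We have $\sup_{\mathbb K}|Y'|\le C$ w.h.p. So this maximum is attained in $N$ w.h.p., provided $\theta<\gamma/(5C)$. Finally apply (GC) conditionally on the data. □

**Proof of Theorem 4.2.** (i) Here $\chi\equiv1$, so $\Omega(q)=(\sqrt q-\sqrt{c_q})^2/2$. This is positive for all $q>0$, because $c_q<qA''(0)\le q$. For small $\gamma$, the proof of Theorem 4.1 shows that w.h.p. $\mathcal N(\gamma)$ has diameter at most $Ch$. Apply Lemma A.2 with $J=[\eta^2/2,C^2/2]$.

(ii) Here $\chi\not\equiv1$, so $\int B''\chi<m_1$. Choose $\eta>0$ such that $a^2:=-B'(2\eta^2)>\int B''\chi$. This choice does not depend on $\gamma$. If $\|t-t'\|\le2\eta$, then
$$2\{B(0)-B(\|t-t'\|^2/2)\}\ge a^2\|t-t'\|^2 .$$
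So on sets of diameter at most $2\eta$, the increments of $Y_B$ dominate those of $aY_{\rm lin}$.

Let $K$ be the largest size of an $\eta$-separated subset of $N$. Then $N$ is a union of $K$ sets of diameter at most $2\eta$. By (SF), on each of them the conditional expected maximum of $F_n+\theta aY_{\rm lin}$ is at most $M_\theta(Y_B)$. By (GC) and the maximal inequality for $K$ sub-Gaussian variables,
$$M_\theta(aY_{\rm lin})\le M_\theta(Y_B)+\theta ar_0\sqrt{2s^{-1}\log K}.$$
Now $\mathcal E(A+\theta^2B)\le\mathcal E+\frac12\theta^2\int B''\chi$. For a small fixed $\theta$, Lemma A.3 therefore gives
$$\sqrt{2s^{-1}\log K}\ge\frac{\theta\,(a^2-\int B''\chi)}{2ar_0}-o_p(1),$$
which proves the claim. □

**Proof of Theorem 4.3.** Integration by parts and (4.1) give
$$\lim_{q\downarrow0}\frac{\Omega(q)}q=\frac12-\sqrt{A''(0)}+\frac12\Big\{A''(0)\chi(0)+\int A''\chi'\Big\}\ge\frac{\{\chi(0)\sqrt{A''(0)}-1\}^2}{2\chi(0)} .$$
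Under (4.4), $\Omega$ is thus positive on an interval $(0,q_0)$, and Lemma A.2 gives the first claim.

For the second claim, take $2r<\eta$, with $\eta$ from Theorem 4.2(ii). We may assume that $\gamma$ is small enough for the first claim to hold. Given $\beta\in\mathcal N(\gamma)$, minimize $l_n^\star$ over the points of $\Theta$ within $2rh$ of $\beta$. The minimizer belongs to $\mathcal N(\gamma)$, so it is within $rh$ of $\beta$. It is therefore a local minimizer on $\Theta$. The separated points of Theorem 4.2(ii) give distinct local minimizers.

It remains to verify (4.4) in cases (a)–(c). Suppose that $\alpha>\alpha_c$ and $A''(0)\chi(0)^2=1$. Put $b=m_3/(2m_2)$, so that $A''(q)=A''(0)\{1-2bq+o(q)\}$. If $\chi'(0+)>b\chi(0)$, then $\chi^{-2}<A''$ just to the right of $0$, contrary to (4.2). Hence, by concavity,
$$\chi(q)\le\chi(0)(1+bq)\quad\text{for all }q.\tag{A.6}$$

In case (b), (A.6) gives
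$$2\mathcal E\ge\int_0^\infty\Big(\frac{\sqrt{\alpha m_2}}{1+bq}-1\Big)_+dq\ge c\sqrt\alpha\log\alpha,$$
which contradicts (A.4) for large $\alpha$.

In cases (a) and (c) we show that
$$A''(q)<\max\{1,\ A''(0)(1+bq)^{-2}\}\quad\text{for all }q>0.\tag{A.7}$$
With (A.6) and $\chi\le1$, this gives $A''<\chi^{-2}$ on $(0,\infty)$. That contradicts the second inequality in (4.2), since $\chi\not\equiv1$.

Put $\Lambda_\sigma=B''/m_2$. Taylor's formula gives
$$(1+bq)^{-2}-\Lambda_\sigma(q)=\frac{3m_3^2-2m_2m_4}{4m_2^2}\,q^2+O(q^3).\tag{A.8}$$
In case (c) this is positive on some interval $(0,q_2]$ that does not depend on $\alpha$. For $\alpha$ near $\alpha_c$ we also have $A''(q_2)<1$. This proves (A.7).

In case (a), let $\sigma\to0$ with $\|\beta^0\|$ fixed. Then $e_j\to f(0)$ for every $j$. By (3.3), $\Lambda_\sigma\le\Lambda_0$, where $\Lambda_0$ is the Laplace transform of the density proportional to $y^{3/2}(1+y)^2e^{-y}$. Each derivative of $\Lambda_\sigma$ at $0$ tends to that of $\Lambda_0$.

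After tilting by $e^{-qy}$, this density is a mixture of gamma densities with a common rate and shapes $5/2$, $7/2$ and $9/2$. Let the shape have mean $\kappa$ and variance $v$. Then $v\le(\kappa-5/2)(9/2-\kappa)$, and
$$\frac{\Lambda_0\Lambda_0''}{\Lambda_0'^2}=1+\frac{\kappa+v}{\kappa^2}<\frac32,$$
because $3\kappa^2-16\kappa+45/2>0$ for all $\kappa$. Thus $\Lambda_0^{-1/2}$ is strictly convex. It follows that $\Lambda_0(q)(1+b_*q)^2<1$ for $q>0$, where $b_*=-\Lambda_0'(0)/2=\lim b$.

The last display at $q=0$ shows that the coefficient of $q^2$ in (A.8) has a positive limit. The remainder in (A.8) is uniform for small $\sigma$. So (A.8) is positive on a fixed interval $(0,q_2]$. Since $\Lambda_0(q)=O(q^{-5/2})$, we also have $\Lambda_0(q)(1+bq)^2<1$ on $[q_2,\infty)$ for small $\sigma$. Hence $\Lambda_\sigma(q)<(1+bq)^{-2}$ for all $q>0$, which gives (A.7) for every $\alpha$. □

**Proof of Theorem 4.4.** The hypothesis says that $(B'')^{-1/2}$ has negative second derivative near $0$. For $\alpha$ close to $\alpha_c$, the function $\min\{1,(A'')^{-1/2}\}$ is therefore concave. It minimizes the integrand of $\mathcal P_A$ pointwise, so it equals $\chi$. This gives the value of $R(\alpha)$, and also $\chi''<0$ on $(0,q_1)$.

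The function $\Pi(a)=\min_{0<y\le1}(ay+1/y-1)$ has the Lipschitz derivative $\min(1,a^{-1/2})$. Let $A_1$ be admissible or zero. Then $2\mathcal E(A+\theta^2A_1)$ lies between $\int\Pi(A''+\theta^2A_1'')$ and $\mathcal P_{A+\theta^2A_1}(\chi)$. Hence
$$\mathcal E(A+\theta^2A_1)=\mathcal E+\frac{\theta^2}2\int A_1''\chi+O(\theta^4).\tag{A.9}$$

Take a smooth $\psi\ge0$, not identically zero, with compact support in $J$. Then $-\int\psi''\chi=-\int\psi\chi''>0$. Write $\psi(q)=(1-e^{-q})\tilde\psi(e^{-q})$, with $\tilde\psi$ smooth on $[0,1]$. Choose a polynomial $P$ within $\eta$ of $\tilde\psi$ in $C^2[0,1]$, and set
$$D(q)=(1-e^{-q})\{P(e^{-q})-\eta\}.$$
Then $D\le0$ outside $J$, and $|D''-\psi''|\le C\eta e^{-q}$. So $-\int D''\chi>0$ for small $\eta$.

The function $D$ is a finite linear combination of the functions $1-e^{-jq}$. Separating positive and negative coefficients gives
$$D=\{A_1(0)-A_1\}-\{A_2(0)-A_2\},$$
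with $A_1,A_2$ admissible or zero and $\int(A_1''-A_2'')\chi>0$. By (A.9) and Lemma A.3, for a small fixed $\theta$ we have $M_\theta(Y_{A_1})>M_\theta(Y_{A_2})$ w.h.p.

Suppose no pair in $N$ has $\|t-t'\|^2/2\in J$. Then on $N$ the increments of $Y_{A_1}$ are dominated by those of $Y_{A_2}$, and (SF) gives $M_\theta(Y_{A_1})\le M_\theta(Y_{A_2})$. So w.h.p. such a pair exists. □

**Proof of Theorem 3.1.** The correction identity of WSZ states that, given $(x_i,\varepsilon_i)$, the $i$th summand of $l_n^\star$ has mean $\rho_h(y_i-x_i^T\beta)$. Also $\rho_h(e)-\rho_\tau(e)=-|e|\Phi(-|e|/h)$, and $\int|z|\Phi(-|z|)dz=1/2$. Since $f$ is Lipschitz, uniformly in $\beta$,
$$l_n^\star(\beta)=c_n'+V(\beta)-\frac{h^2}2Ef(\|\delta\|Z)+U(\beta)-\frac{\sigma^2\|\beta\|^2}2T(\beta)+O(h^3).\tag{A.10}$$
Here $c_n'$ does not depend on $\beta$, and $U(\beta)$ is the centered average of $\rho_h(\tilde\varepsilon_i(\beta))-\rho_h(\tilde\varepsilon_i(\beta^0))$.

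*Step 1: bounds on $\Theta_S=\Theta\cap\mathbb R^S$.* The summands of $U$ have sub-exponential norm at most $C\|\delta\|$, because $\rho_h'$ is bounded. The variables $k(\tilde\varepsilon_i/h)/h$ are bounded by $C/h$ and have variance at most $C/h$. W.h.p. both $U$ and $T$ are $n^2$-Lipschitz on $\mathbb R^S$.

Apply Bernstein's inequality on an $n^{-10}$-net of $\Theta_S$ in the $\ell_1$ norm, which has at most $e^{Cs\log n}$ points. As $s/n=\alpha h^5$, w.h.p. on $\Theta_S$,
$$|U(\beta)|\le C\|\delta\|h^{5/2}\sqrt{\log n}+n^{-5},\qquad|T(\beta)|\le Ch^2\sqrt{\log n}.\tag{A.11}$$

*Step 2: part* (a). On $\bar\beta+h\mathbb B$ the signs of the coordinates are constant, by (A4), and $\|\delta\|=o(\log^{-2}n)$, by (2.1). So (3.1) gives
$$V(\bar\beta+ht)=V(\bar\beta)+f(0)h^2\|t\|^2/2+o(h^2)$$
uniformly on $\mathbb B$. In (A.10), replace $Ef(\|\delta\|Z)$ by $f(0)$, replace $\sigma^2\|\beta\|^2$ by $\sigma_0^2$, and drop $U$. By (A.11), each change costs $o(h^2)$. This proves (a).

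*Step 3: part* (b). For $\beta\in\Theta_S$ put $D=\|\beta-\bar\beta\|\le C\sqrt s$. Convexity and (3.1) give $V(\beta)-V(\bar\beta)\ge c\min(D^2,D)$. By (A.11), the other nonconstant terms of (A.10) are at most $C(1+D^2)h^2\sqrt{\log n}$ in absolute value. In view of (2.1), w.h.p.
$$l_n^\star(\beta)-l_n^\star(\bar\beta)\ge ch^2\log^2n\quad\text{on }\Theta_S\setminus(\bar\beta+h\mathbb B).\tag{A.12}$$

Next we treat the inactive coordinates. Let $K_n=C\log(np)$ with $C$ large, and multiply the $i$th summands of $U$ and $T$, before centering, by $I(\|w_i\|_\infty\le K_n)$. W.h.p. this changes no summand, and it changes the expectations by at most $n^{-10}$ on $\Theta$.

The functions $\rho_h$ and $k(\cdot/h)/h$ are $Ch^{-2}$-Lipschitz. Fix $\beta_S\in\Theta_S$ and $r,x>0$. We apply symmetrization, the contraction inequality [13] and the bounded differences inequality. For the truncated process, with probability at least $1-e^{-x}$,
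$$\sup_{\|v\|_1\le r}|T(\beta_S+v)-T(\beta_S)|\le Ch^{-2}rK_n\sqrt{(\log2p+x)/n},$$
and the same holds for $U$. Take $x=Cs\log n$ and a union bound over the net of Step 1 and over dyadic $r\in[n^{-10},2b_0\sqrt s]$. Then w.h.p., for all $\beta\in\Theta$ and $v=\beta_{S^c}$,
$$|T(\beta)-T(\beta_S)|+|U(\beta)-U(\beta_S)|\le C\,\frac{\sqrt s\log^{3/2}(np)}{h^2\sqrt n}\,\|v\|_1+n^{-5}.$$

We also have $\|\beta\|^2\le b_0^2s$ and $Q(\beta)\ge Q(\beta_S)$. By (A.11) and (2.1), $\|v\|^2|T(\beta_S)|=o(h)\|v\|_1$. The third term of (A.10) differs at $\beta$ and $\beta_S$ by at most $Ch^2\|v\|_1$. Put $\lambda_-=\lambda_n\min_{S^c}d_j$; by (A4), $\lambda_-/h\to\infty$. Then (A.10) and (A4) give, w.h.p. on $\Theta$,
$$l_n^\star(\beta)\ge l_n^\star(\beta_S)+\lambda_-\|v\|_1/2-Ch^3 .$$
For $\beta\in\mathcal N(\gamma)$ this yields $\|v\|_1=O(h^2/\lambda_-)=o(h)$ and $l_n^\star(\beta_S)\le l_n^\star(\beta)+Ch^3$. Together with (A.12), this proves (b).

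*Step 4: part* (c). Let $\beta=\bar\beta+ht$ and $\beta'=\bar\beta+ht'$, with $t,t'\in\mathbb B$. Since $\tilde\varepsilon_1(\beta)=\varepsilon_1-u_1^T\beta^0-w_1^T\delta$,
$$E\Big\{k\Big(\frac{\tilde\varepsilon_1(\beta)}h\Big)k\Big(\frac{\tilde\varepsilon_1(\beta')}h\Big)\Big\}=hE\int k(z)\,k\big(z-w_1^T(t'-t)\big)\,f(u_1^T\beta^0+w_1^T\delta+hz)\,dz .$$
Each factor on the left has mean $O(h)$, and $f$ is Lipschitz. So the covariances of $X_n$ and $Y$ on $\mathbb B$ differ by at most
$$\Delta=C(\|\mu\|+h\log n)/s .$$
Moreover $X_n=\sum_i\xi_i$, where the $\xi_i$ are independent, centered, and bounded by $b_n=C/(nh^3)$.

Partition $\mathbb B^j$ into at most $e^{Cs\log n}$ cells of diameter at most $n^{-10}$, and choose one point in each. On each cell, replace the random field by its value at that point, and the nonrandom part by its supremum. By Step 1 and (A.1), the two suprema in (c) change by $o_p(1)$, uniformly in $\Psi$. Denote the resulting vectors again by $X_n=\sum\xi_i$ and $Y$, taken independent, and the nonrandom shifts by $\Psi_a$.

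We now use the interpolation of Chernozhukov, Chetverikov and Kato [6]. Put $\theta_n=s\log^2n$ and
$$\mathcal H(z)=H\Big(\theta_n^{-1}\log\sum_ae^{\theta_n(z_a+\Psi_a)}\Big).$$
The argument of $H$ is within $C/\log n$ of $\max_a(z_a+\Psi_a)$. The absolute values of the second partial derivatives of $\mathcal H$ sum to at most $C\theta_n$, and those of the third to at most $C\theta_n^2$.

Let $Z_v=\sqrt vX_n+\sqrt{1-v}\,Y$ for $0<v<1$. Gaussian integration by parts gives
$$\frac d{dv}E\mathcal H(Z_v)=\frac1{2\sqrt v}\sum_iE\langle\nabla\mathcal H(Z_v),\xi_i\rangle-\frac12E\langle\nabla^2\mathcal H(Z_v),\mathrm{Cov}\,Y\rangle .$$
Expand $\nabla\mathcal H$ about $Z_v-\sqrt v\,\xi_i$, which is independent of $\xi_i$, and then move the Hessian back to $Z_v$. This gives
$$E\langle\nabla\mathcal H(Z_v),\xi_i\rangle=\sqrt v\,E\langle\nabla^2\mathcal H(Z_v),\mathrm{Cov}\,\xi_i\rangle+O(v\theta_n^2b_n^3).$$
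Integrating over $v$ and using (2.1), we obtain
$$|E\mathcal H(X_n)-E\mathcal H(Y)|\le C(\theta_n\Delta+n\theta_n^2b_n^3)\le C(\|\mu\|\log^2n+h\log^4n)\to0,$$
uniformly in $\Psi$. This proves (c). □
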